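\documentclass{amsproc}
\usepackage{amsmath}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title[The distance to the floating body]{The Banach--Mazur distance between a symmetric convex body and its floating body}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\delta =e^{-p}$ with $2\leq p\leq d$. We prove that the largest Banach--Mazur distance between a centrally symmetric convex body $K\subset \R^{d}$ and its floating body $K_{\delta }$ is $\min \{d^{1/2}p^{1/4},d/p\}$, up to powers of $\log d$. The worst case is therefore $d^{3/5+o(1)}$, and it is reached at $\delta =\exp (-d^{2/5})$.
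\end{abstract}

\maketitle

\section{Introduction}

Let $K\subset \R^{d}$ be a convex body, $d\geq 3$, and let $0<\delta <e^{-1}$. Remove from $K$ every open half-space that contains at most a proportion $\delta$ of its volume. What remains is the \textit{floating body} $K_{\delta }$ of \cite{BL} and \cite{SW}. This paper is about how much the operation $K\mapsto K_\delta$ can change the shape of a body, as measured by the Banach--Mazur distance $d_{BM}$.

Fresen \cite{Fr} used the floating body to reformulate the hyperplane conjecture, which has since been proved by Klartag and Lehec \cite{KL}. He also examined the distance from $K$ to $K_\delta$ at the two ends of the range of $\delta$. For $\delta \leq 8^{-d}$ he proved that $d_{BM}(K,K_{\delta })\leq 1+24\delta ^{1/d}$. For fixed $\delta$ he recorded an observation of Meyer: since $K_\delta$ is isomorphic to an ellipsoid \cite{MP}, the largest distance among symmetric bodies has order $\sqrt d$. We consider the range in between, and write throughout
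\[
\delta =e^{-p},\qquad 2\leq p\leq d .
\]

Two estimates are standard here. First, if the centroid of $K$ is the origin then $(p/4d)K\subset K_\delta\subset K$. This is Gr\"{u}nbaum's inequality applied to the copies of $(1-p/4d)K$ inside $K$. Second, $d_{BM}(K_\delta,B_2^d)\leq Cp$ by lemma 3 in \cite{Fr}. For general bodies these settle the matter: a simplex is at distance $d$ from the ball, so the largest distance has order $d/p$.

For symmetric bodies the two estimates and John's theorem give
\[
d_{BM}(K,K_\delta)\leq C\min\{p\sqrt d,\ d/p\},
\]
a bound that can be as large as $d^{3/4}$. For the cube and the cross polytope, on the other hand, known moment estimates (see \cite{BGMN}) show that the distance is at most $C\sqrt{d/p}$. We know of no earlier example that exceeds the order $\sqrt d$, and one might expect that removing smaller caps always does less damage. This turns out to be false, and neither $\sqrt d$ nor $d^{3/4}$ is the answer.

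\begin{theorem}
There is a universal constant $C>0$ such that for all $d\geq 3$, all centrally symmetric convex bodies $K\subset\R^d$ and all $\delta=e^{-p}$ with $2\leq p\leq d$,
\[
d_{BM}(K,K_\delta)\leq C(\log d)^{C}\min\Big\{d^{1/2}p^{1/4},\ \frac dp\Big\}.
\]
\end{theorem}

\begin{theorem}
There is a universal constant $c>0$ such that for all $d\geq 3$ and all $\delta=e^{-p}$ with $2\leq p\leq d$, some centrally symmetric convex body $K\subset\R^d$ satisfies
\[
d_{BM}(K,K_\delta)\geq \frac{c}{(\log d)^{3/2}}\min\Big\{d^{1/2}p^{1/4},\ \frac dp\Big\}.
\]
\end{theorem}

For $\delta<e^{-d}$ the distance is bounded, so the two theorems give
\[
\sup_{K=-K}\ \sup_{0<\delta\leq e^{-2}}d_{BM}(K,K_\delta)=d^{3/5+o(1)} .
\]
Up to logarithmic factors, the largest distance rises from $d^{1/2}$ to $d^{3/5}$ as $\delta$ decreases to $\exp(-d^{2/5})$. Beyond that point symmetric bodies can be as bad as the simplex. Both theorems also hold with the $L_p$-centroid body of $K$ in place of $K_\delta$, see (\ref{float}). We do not determine the correct powers of $\log d$.

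Two kinds of map are available for theorem 1. The identity uses the fact that both bodies come from one measure. A random rotation, as in the work of Benyamini and Gordon \cite{BG} and of Bourgain and Milman \cite{BM}, uses only their radii and mean widths. We combine the two by means of random operators whose mean is about $I$ while the mean of their inverse is about a small multiple of $I$. These act on the summands of an orthogonal decomposition in which John's theorem holds summand by summand.

The proof of theorem 2 uses the random method of Gluskin \cite{Gl}, and the principle that operators on random spaces are close to scalars (see \cite{MT}). The additional difficulty is that the two bodies cannot be chosen independently. We build a measure with one family of random spikes that shapes $K$ and a second family that is visible only in $K_\delta$.

\section{Preliminaries}

The letters $c,C$ denote positive universal constants, and $a\lesssim b$ means $a\leq C(\log d)^Cb$. In the proofs we may assume that $d$ is large. We write $|x|$ for the Euclidean norm and $P_E$ for the orthogonal projection onto $E$. The operator, Hilbert--Schmidt and trace norms of a matrix are $\|A\|$, $\|A\|_2$ and $\|A\|_1$. A symmetric convex body $U$ has norm $\|\cdot\|_U$, support function $h_U$ and polar $U^\circ$. For two such bodies,
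\[
\|T\|_{U\to V}=\sup_{x\in U,\ y\in V^\circ}\langle Tx,y\rangle,\qquad
d_{BM}(U,V)=\inf_T\|T\|_{U\to V}\|T^{-1}\|_{V\to U}.
\]
Let $G$ be a standard Gaussian vector. The radius and width of a bounded set $Y$ are
\[
r(Y)=\sup_{y\in Y}|y|,\qquad w(Y)=\E\sup_{y\in Y}\langle G,y\rangle .
\]
Orthogonal projections increase neither. If $Y$ is symmetric and spans at most $m$ dimensions, then $c\,r(Y)\leq w(Y)\leq\sqrt m\,r(Y)$.

Let $X$ be a random vector with an even log-concave density. Its $L_q$-centroid body $Z_q=Z_q(X)$ has support function $(\E|\langle X,\cdot\rangle|^q)^{1/q}$. We write $Z_q(K)$ when $X$ is uniform in a symmetric convex body $K$. For $2\leq p\leq q\leq d$ and $\delta=e^{-p}$ we have
\begin{gather}
Z_p\subset Z_q\subset C(q/p)Z_p, \label{borell}\\
cK\subset Z_d(K)\subset K,\qquad cZ_p(K)\subset K_\delta\subset CZ_p(K). \label{float}
\end{gather}
The comparison with $K_\delta$ is due to Paouris and Werner \cite{PW}, and the rest is in section 5.1 of \cite{BGVV}. As explained there, Ball's construction \cite{Ba} associates to each $X$ a symmetric convex body $K$ with
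\begin{equation}
cZ_q(X)\subset Z_q(K)\subset CZ_q(X)\qquad(2\leq q\leq d). \label{ball}
\end{equation}
Both theorems are therefore statements about $d_{BM}(Z_d(X),Z_p(X))$.

We shall use two deeper facts about a centered log-concave vector $X$ in $\R^m$, $m\geq2$, with identity covariance. E. Milman \cite{Mi} proved that
\begin{equation}
w(Z_q(X))\leq C\sqrt{mq}\,\log^2(1+q)\qquad(1\leq q\leq m). \label{mstar}
\end{equation}
Bizeul and Klartag \cite{BK} proved that for every norm, and hence for every seminorm,
\begin{equation}
\E\|G\|\leq C\log^C(1+m)\,\E\|X\|. \label{bk}
\end{equation}
Sharper estimates of this kind, including covering estimates for $Z_q$ and $Z_q^\circ$, appear in theorem 7.1 of \cite{RH}.

\begin{lemma}\label{widths}
Let $X$ be a symmetric log-concave vector in $\R^d$ with identity covariance, and let $E$ be a subspace of dimension $m\geq q\geq2$. Then
\[
w(P_EZ_q)\lesssim\sqrt{mq},\qquad w(P_EZ_q^\circ)\lesssim\sqrt{m/q}.
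\]
\end{lemma}

\begin{proof}
The first bound is (\ref{mstar}) applied to $P_EX$. If $Y\subset Z_q^\circ$ has at most $2e^q$ points, then $\E\max_{y\in Y}|\langle X,y\rangle|\leq(2e^q)^{1/q}\leq2e$. By (\ref{bk}), $w(Y)\leq\Lambda$ for some $\Lambda\lesssim1$. Sudakov's inequality now shows that a $C\Lambda q^{-1/2}$-separated subset of $Z_q^\circ$ cannot have $\lceil e^q\rceil$ points. Taking $Y$ to be a maximal such subset, we get $Z_q^\circ\subset Y+C\Lambda q^{-1/2}B_2^d$. Hence $w(P_EZ_q^\circ)\leq\Lambda+C\Lambda\sqrt{m/q}$.
\end{proof}

\section{John's theorem in blocks}

Suppose that we group the axes of the John ellipsoid of $U$ dyadically by length. Each of the resulting subspaces $E$ satisfies $r(P_EU)r(P_EU^\circ)\leq2\sqrt d$. We need to replace $d$ by $\dim E$. To do so we weight the optimality condition in John's theorem in favor of the lengths that occur rarely.

\begin{lemma}\label{john}
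Let $U\subset\R^d$ be a symmetric convex body with $r(U)r(U^\circ)\leq d^2$. Then $\R^d$ is the orthogonal sum of at most $C\log d$ subspaces $E$, each of which satisfies
\[
r(P_EU)\,r(P_EU^\circ)\leq C\log d\,\sqrt{\dim E}.
\]
\end{lemma}

\begin{proof}
Let $\varepsilon=r(U^\circ)^{-2}$. Let $\mathcal C$ be the set of symmetric matrices $A\geq\varepsilon I$ such that $\langle Ay,y\rangle\leq2$ for all $y\in U^\circ$. This set is compact and convex, and it contains $\varepsilon I+x\otimes x$ for every $x\in U$. For $A\in\mathcal C$ let $e^{z_1},\dots,e^{z_d}$ be the eigenvalues, with orthonormal eigenvectors $f_i$. The eigenvalues lie in $[\varepsilon,2r(U)^2]$, so the $z_i$ lie in an interval of length $C\log d$. Put $\eta=1/\log_2(2d)$ and
\[
m_i=\sum_{j=1}^d\Big(1-\frac{|z_i-z_j|}{\eta}\Big)_+\in[1,d],\qquad
F(A)=\sum_{i=1}^d\frac{e^{-z_i}}{m_i}\,f_i\otimes f_i .
\]
The map $F$ is well defined and continuous. By Brouwer's theorem, some $A\in\mathcal C$ is the nearest point of $\mathcal C$ to $A+F(A)$. For this $A$ and all $A'\in\mathcal C$,
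\[
\tr F(A)A'\leq\tr F(A)A=\sum_i m_i^{-1}\leq C\log^2d .
\]
The last step holds because the indices with $z_i$ in a given interval of length $\eta/2$ contribute at most $2$ to the sum. Thus for $x\in U$ and $y\in U^\circ$,
\begin{equation}
\sum_i\frac{e^{-z_i}}{m_i}\langle x,f_i\rangle^2\leq C\log^2d,\qquad
\sum_ie^{z_i}\langle y,f_i\rangle^2\leq2. \label{two}
\end{equation}

It remains to group the indices. Call $j$ a neighbor of $i$ if $|z_i-z_j|<\eta$. For each integer $l$ such that $J_l=\{i:l\leq z_i<l+1\}$ is non-empty, start at an index in $J_l$ with the largest $m_i$. Move to a neighbor $j$ with $m_j>2m_i$ for as long as this is possible. The walk ends after at most $\log_2d$ moves. Let $N_l$ be the set of neighbors of the final index. Then
\[
l-1\leq z_j<l+2\quad\text{and}\quad m_j\leq2|N_l|\qquad(j\in J_l\cup N_l).
\]
No index belongs to more than three of the sets $N_l$. By Hall's theorem there are disjoint sets $N_l'\subset N_l$ with $|N_l'|=\lfloor|N_l|/3\rfloor$. Let $I_l$ consist of $N_l'$ and the members of $J_l$ that lie in none of the sets $N_{l'}'$. The $I_l$ partition the indices. If $I_l$ is non-empty then $|I_l|\geq|N_l|/5$, so $m_j\leq10|I_l|$ for $j\in I_l$. For $E=\operatorname{span}\{f_j:j\in I_l\}$, (\ref{two}) gives $r(P_EU)^2\leq Ce^l|I_l|\log^2d$ and $r(P_EU^\circ)^2\leq Ce^{-l}$.
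\end{proof}

\section{The upper bound}

In the next two lemmas $Y,Y'\subset\R^m$ are bounded symmetric sets, $m\geq5$, and
\[
\Phi(Y,Y')=\sup_{x\in Y,\ y\in Y'}\langle\Phi x,y\rangle,\qquad
[Y,Y']=\frac{r(Y)w(Y')+r(Y')w(Y)}{\sqrt m}
\]
for a matrix $\Phi$. Chevet's inequality states that $\E\,\Gamma(Y,Y')\leq\sqrt m\,[Y,Y']$ for a standard Gaussian matrix $\Gamma$. We also use two other classical results (see \cite{Ve} for all three). A function on $SO(m)$ that is $1$-Lipschitz for $\|\cdot\|_2$ deviates from its mean by more than $u$ with probability at most $2e^{-cmu^2}$. By Talagrand's comparison theorem, if a centered process has subgaussian increments with respect to the metric of a Gaussian process, then its expected supremum is at most $C$ times that of the Gaussian process.

\begin{lemma}\label{resolvent}
Let $O$ be uniform in $SO(m)$, let $\Delta$ be a diagonal matrix with $\|\Delta\|\leq1/4$, and let $\Phi=(O+\Delta)^{-1}$. Then $\E\,\Phi(Y,Y')\leq C[Y,Y']$. This also holds for $m=3,4$.
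\end{lemma}

\begin{proof}
Since $\|\Phi\|\leq4/3$, the map $O\mapsto\Phi$ is $2$-Lipschitz for $\|\cdot\|_2$. The three results above give $\E(\Phi-\E\Phi)(Y,Y')\leq C[Y,Y']$. It is therefore enough to prove that $\|\E\Phi\|\leq C/m$.

Conjugating $O$ by diagonal sign matrices shows that $\E\Phi$ is diagonal. Fix two coordinates, and let $\Phi_0$ and $\Delta_0$ be the corresponding $2\times2$ corners of $\Phi$ and $\Delta$. Let $\Xi$ be the same corner of $(O+\Delta')^{-1}$, where $\Delta'$ is $\Delta$ with $\Delta_0$ replaced by zero. Changing the signs of the two chosen rows of $O$ changes $\Xi$ to $-\Xi$. Hence $\E\Xi=0$, and concentration gives $\E\|\Xi\|^2\leq C/m$. By the resolvent identity $\Phi_0=(I+\Xi\Delta_0)^{-1}\Xi$, so $\|\Phi_0-\Xi\|\leq\|\Xi\|^2$. Thus $\|\E\Phi_0\|\leq C/m$.
\end{proof}

The case $\Delta=0$ is the inequality used in \cite{BG}. Taking $Y'$ to be the unit ball of a subspace, we see that a uniformly random orthogonal projection $P$ of rank $j$ satisfies
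\begin{equation}
\E\,r(PY)\leq C\,\frac{\sqrt j\,r(Y)+w(Y)}{\sqrt m}. \label{proj}
\end{equation}

\begin{lemma}\label{twopoint}
Let $P$ be a uniformly random orthogonal projection of rank $j$, where $1\leq j<m/2$. Put $\tau=j/m$,
\[
\Theta=\frac{P-\tau I}{\sqrt{\tau(1-\tau)}},\qquad \gamma_j=\frac{m-2j}{\sqrt{j(m-j)}}.
\]
Then $\Theta^2=I+\gamma_j\Theta$ and
\[
\E\,\Theta(Y,Y')\leq C[Y,Y']+C(1+\gamma_j)\frac{w(Y)w(Y')}m .
\]
\end{lemma}

\begin{proof}
The two eigenvalues of $\Theta$ have product $-1$ and sum $\gamma_j$, which gives the identity. Take a uniformly random orthonormal system $f_1,\dots,f_j,f_1',\dots,f_j'$. Write $P=\sum f_i\otimes f_i$ and $P'=\sum f_i'\otimes f_i'$. Then
\[
\Theta=\sqrt{(1-\tau)/\tau}\ \E(P-P'\mid P).
\]
Passing to the vectors $(f_i\pm f_i')/\sqrt2$ shows that $P-P'$ has the distribution of $J+J^*$, where $Jx=\sum\langle x,f_i\rangle f_i'$. Since $J$ and $J^*$ have the same distribution, Jensen's inequality gives $\E\,\Theta(Y,Y')\leq2\tau^{-1/2}\E\,J(Y,Y')$.

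Condition on the $f_i$ and apply lemma \ref{resolvent}, with $\Delta=0$, in their orthogonal complement. This gives
\[
\E\,J(Y,Y')\leq\frac C{\sqrt m}\big(w(Y')\,\E\,r(PY)+r(Y')\,\E\,w(PY)\big).
\]
The vector $PG$ is rotationally invariant, so $\E\,w(PY)\leq C\sqrt\tau\,w(Y)$. The lemma follows from (\ref{proj}) and $\tau^{-1}\leq4+\gamma_j^2$.
\end{proof}

\begin{proof}[Proof of theorem 1]
The bound $Cd/p$ follows from (\ref{borell}) and (\ref{float}), so assume that $p\leq d^{2/5}$. Apply a linear map so that the uniform distribution on $K$ has identity covariance, and set
\[
U=d^{-1/2}Z_d,\qquad V=p^{-1/2}Z_p,\qquad s=\sqrt p,\qquad k=d/s,\qquad R=\sqrt d/s .
\]
We must show that $d_{BM}(U,V)\lesssim\sqrt{ds}$. Since $s^5\leq d$,
\begin{equation}
s^2\leq\sqrt k,\qquad k\geq d^{4/5},\qquad R=\sqrt{k/s}\geq\max\{s^{3/2},d^{1/4}\}. \label{param}
\end{equation}
By (\ref{borell}), the identity $Z_2=B_2^d$ and lemma \ref{widths},
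\begin{equation}
\begin{gathered}
\|I\|_{U\to V},\ \|I\|_{V\to U}\leq CR,\qquad r(V),\ r(V^\circ)\leq Cs,\\
w(U),\ w(U^\circ)\lesssim\sqrt d,\qquad
w(P_EV),\ w(P_EV^\circ)\lesssim\sqrt{\dim E}\quad\text{if }\dim E\geq p .
\end{gathered}\label{hyp}
\end{equation}
We use nothing else about $U$ and $V$. These properties, and the distance, are unchanged when both bodies are replaced by their polars. John's theorem gives $d_{BM}(U,V)\leq Cs^2\sqrt d$, so we may assume that $s\geq C\log d$ for a large constant $C$.

\smallskip
\textit{The decomposition.} Say that a subspace $E$ has type $(a,b)$ if $r(P_EU)\lesssim a$ and $r(P_EU^\circ)\lesssim b$. By (\ref{hyp}), $r(U)r(U^\circ)\leq Cd$. Lemma \ref{john} therefore splits $\R^d$ into at most $C\log d$ blocks, and we assign to each block $E$ a type with $ab=\sqrt{\dim E}$. Call a block large if its dimension is at least $k$, and small otherwise. Our assumption on $s$ guarantees a large block. Among the large blocks choose $E_0$, of type $(a_0,b_0)$, with $\min\{a_0,b_0\}$ maximal. Passing to polars if necessary, assume that $b_0\leq a_0$. Then $b_0\leq d^{1/4}\leq R$. Define
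\[
\beta=\min\{b_0,\sqrt s\},\qquad t=\sqrt k/\beta,\qquad t'=s\beta,\qquad\nu=\frac{t'}{16t}.
\]
By (\ref{param}) we have $tt'=\sqrt{ds}$ and $t'\leq s^{3/2}\leq R\leq t$.

By (\ref{proj}) there is a subspace $F\subset E_0$ of dimension $\lfloor k/2\rfloor$ with
\[
r(P_FU)\lesssim\sqrt k/b_0+\sqrt s\leq2\sqrt k/b_0 .
\]
Thus $F$ has type $(\sqrt k/b_0,b_0)$. Replace the block $E_0$ by $E_0\cap F^\perp$, which keeps the type $(a_0,b_0)$ and is still called large. Let $N$ be the sum of $F$ and all small blocks with $a,b>\beta$. Now $\R^d$ is the orthogonal sum of $N$ and the remaining blocks.

On each summand $E$ we shall find a random invertible operator $T_E$ such that
\begin{equation}
\E\|(T_E-I)P_E\|_{U\to V}\lesssim t,\qquad
\E\|(T_E^{-1}-\nu I)P_E\|_{V\to U}\lesssim t'. \label{goal}
\end{equation}
Their direct sum $T$ then satisfies $\E\|T\|_{U\to V}\lesssim R+t\leq2t$ and $\E\|T^{-1}\|_{V\to U}\lesssim\nu R+t'\leq2t'$. The theorem follows by Markov's inequality.

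\smallskip
\textit{Blocks with $\min\{a,b\}\leq\beta$.} If $b\leq\beta$ take $T_E=I$. Then (\ref{goal}) holds because $\|P_E\|_{V\to U}\leq r(V)r(P_EU^\circ)\lesssim s\beta=t'$. Otherwise $a\leq\beta$, and we take $T_E=\nu^{-1}I$. Then (\ref{goal}) holds because $\nu^{-1}\|P_E\|_{U\to V}\lesssim s\beta/\nu=16t$.

\smallskip
\textit{Large blocks with $a,b>\beta$.} By the choice of $E_0$, such a block exists only if $\beta=\sqrt s$, and then $t'=s^{3/2}$. Its dimension $m$ satisfies $m\geq k/2$ and $ab\leq\sqrt{2m}$, so $a,b\leq\sqrt{2m/s}$. Put
\[
\alpha=a+s\sqrt{d/m},\qquad\alpha'=b+s\sqrt{d/m}.
\]
Then $\alpha\alpha'\leq C(\sqrt d+\sqrt{ds}+s^3)\leq Ctt'$. Let
\[
\phi(\sigma)=\frac1\sigma+\frac{\nu\sigma}{1-\nu},\qquad\sigma_0=\frac{\alpha'}{t'} .
\]
Since $\alpha,\alpha'\geq s$,
\[
\tfrac12d^{-1/4}\leq2\sqrt\nu\leq\phi(\sigma_0)\leq\frac{t'}{\alpha'}+\frac{Ct'}{\alpha}\leq C\sqrt s .
\]
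In the notation of lemma \ref{twopoint}, $\gamma_1\geq\phi(\sigma_0)$ because $m\geq d^{4/5}/2$. Let $j<m/2$ be the largest integer with $\gamma_j\geq\phi(\sigma_0)$. Then $m-2j\geq\phi(\sigma_0)\sqrt{m-1}\geq7$, and so $\gamma_j\leq\frac75\sqrt2\,\gamma_{j+1}\leq2\phi(\sigma_0)$. Also $\phi(4\sigma_0)+\phi(\sigma_0/4)\geq4\phi(\sigma_0)$. By continuity, $\phi(\sigma)=\gamma_j$ for some $\sigma\in[\sigma_0/4,4\sigma_0]$.

Take $\Theta$ on $E$ as in lemma \ref{twopoint}. The relations $\Theta^2=I+\gamma_j\Theta$ and $\phi(\sigma)=\gamma_j$ show that
\[
T_E=I-\sigma\Theta\qquad\text{has inverse}\qquad T_E^{-1}=\nu I-\frac{1-\nu}\sigma\,\Theta .
\]
Lemma \ref{twopoint}, (\ref{hyp}) and $\gamma_j\leq C\sqrt s$ give $\E\|\Theta P_E\|_{U\to V}\lesssim\alpha$ and $\E\|\Theta P_E\|_{V\to U}\lesssim\alpha'$. Since $\sigma\alpha\leq Ct$ and $\alpha'/\sigma\leq4t'$, we obtain (\ref{goal}).

\smallskip
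\textit{The summand $N$.} Its dimension $m$ is at least $k/3\geq p$. It consists of at most $C\log d$ pieces $N_i$, with types $(a_i,b_i)$ such that $a_ib_i\leq\sqrt k$ and $a_i,b_i\geq\beta$. In particular $a_i,b_i\leq t$. Put
\[
\alpha_i=a_i+s\min\{a_i,\sqrt s\},\qquad\alpha_i'=b_i+s\min\{b_i,\sqrt s\}.
\]
By (\ref{hyp}),
\begin{equation}
r(P_{N_i}U)+\frac{s\,w(P_{N_i}U)}{\sqrt m}\lesssim\alpha_i,\qquad
r(P_{N_i}U^\circ)+\frac{s\,w(P_{N_i}U^\circ)}{\sqrt m}\lesssim\alpha_i'. \label{pieces}
\end{equation}
By (\ref{param}), $\alpha_i,\alpha_i'\leq2t$ and $\alpha_i\alpha_i'\leq3s\sqrt k+s^3\leq4tt'$. Hence the numbers $\sigma_i=\max\{4,\alpha_i'/t'\}$ satisfy
\[
4\leq\sigma_i\leq\frac1{4\nu},\qquad\sigma_i\alpha_i\leq8t,\qquad\alpha_i'/\sigma_i\leq t'.
\]
Let $D=\sum\sigma_iP_{N_i}$, let $O$ be a uniformly random rotation of $N$, and define
\[
T_N=(I+\nu OD)^{-1}(I+OD).
\]
Both factors are invertible, and
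\begin{align*}
T_N-I&=(1-\nu)(O^*+\nu D)^{-1}D,\\
T_N^{-1}-\nu I&=(1-\nu)D^{-1}(O+D^{-1})^{-1}.
\end{align*}
Since $\|\nu D\|$ and $\|D^{-1}\|$ are at most $1/4$, lemma \ref{resolvent} applies to both expressions. Together with (\ref{hyp}) and (\ref{pieces}) it gives
\begin{align*}
\E\|(T_N-I)P_N\|_{U\to V}&\leq C[DP_NU,P_NV^\circ]\lesssim\sum_i\sigma_i\alpha_i\lesssim t,\\
\E\|(T_N^{-1}-\nu I)P_N\|_{V\to U}&\leq C[P_NV,D^{-1}P_NU^\circ]\lesssim\sum_i\alpha_i'/\sigma_i\lesssim t'.
\end{align*}
This proves (\ref{goal}) on every summand.
\end{proof}

\section{The lower bound}

We first construct a measure whose centroid bodies have prescribed spikes. We use the bound of McMullen \cite{Mc} on the Wills functional, in the form given by Vitale \cite{Vi}: for every compact convex set $Y\subset\R^d$,
\begin{equation}
\int_{\R^d}e^{-\dist(x,Y)^2/2}\,dx\leq(2\pi)^{d/2}e^{w(Y)}. \label{wills}
\end{equation}

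\begin{lemma}\label{measure}
Let $\Pi,W\subset\R^d$ be symmetric convex bodies such that $w(\Pi)\leq1/4$ and $\mathbb P(G\in W/2)\geq1/2$. Then there is a random vector $X$ with an even log-concave density such that for all $q\geq2$,
\[
c\,(q\Pi\cap W)\subset Z_q(X)\subset W\cap C(\sqrt q\,B_2^d+q\Pi).
\]
\end{lemma}

\begin{proof}
The function $\dist(x,u\Pi)$ is jointly convex in $x$ and $u\geq0$. By Pr\'{e}kopa's theorem,
\[
f(x)=(2\pi)^{-d/2}\int_0^\infty e^{-u-\dist(x,u\Pi)^2/2}\,du
\]
is even and log-concave. It dominates the Gaussian density, so $\int_{W/2}f\geq1/2$. Completing the square gives
\[
\langle\xi,x\rangle-\tfrac12\dist(x,u\Pi)^2\leq uh_\Pi(\xi)+\tfrac12|\xi|^2-\tfrac12\dist(x-\xi,u\Pi)^2 .
\]
By (\ref{wills}), $\int e^{\langle\xi,x\rangle}f(x)\,dx\leq2e^{|\xi|^2/2}$ whenever $h_\Pi(\xi)\leq1/4$. In particular $\int f\leq2$.

Let $X$ have density proportional to $f\cdot1_W$, so that $Z_q\subset W$. If $\sqrt q|\xi|+4qh_\Pi(\xi)\leq q$ then $\E e^{|\langle\xi,X\rangle|}\leq8e^{q/2}$, and hence $h_{Z_q}(\xi)\leq Cq$. This proves the second inclusion.

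Now let $z\in q\Pi\cap(W/2)$. Since $\dist(x+z,(u+q)\Pi)\leq\dist(x,u\Pi)$, we have $f(x+z)\geq e^{-q}f(x)$. For any $\xi$, integrate this over the half of $W/2$ on which $\langle\xi,x\rangle\geq0$. We get $\mathbb P(\langle\xi,X\rangle\geq\langle\xi,z\rangle)\geq e^{-q}/8$. Therefore $\langle\xi,z\rangle\leq Ch_{Z_q}(\xi)$ for all $\xi$, which proves the first inclusion.
\end{proof}

The spikes will be sign vectors. For the rest of the paper, $\lambda=\sqrt{\log d}$ and $M=d^3$.

\begin{lemma}\label{signs}
For large $d$ there exist $z_1,\dots,z_{2M}\in\{-1,1\}^d$ with the following property. Let $J$ be either $\{1,\dots,M\}$ or $\{M+1,\dots,2M\}$, and let $A,H$ be any $d\times d$ matrices. Then some $j\in J$ satisfies $|\langle Hz_j,z_j\rangle|\geq|\tr H|/4$ and
\begin{equation}
\begin{gathered}
|Az_j|\leq C\|A\|_2,\qquad\|Az_j\|_\infty\leq C\lambda\|A\|,\\
|\langle Az_j,z_i\rangle-1_{\{i=j\}}\tr A|\leq C\lambda\sqrt d\,\|A\|\qquad(1\leq i\leq2M).
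\end{gathered}\label{good}
\end{equation}
\end{lemma}

\begin{proof}
Choose the $z_j$ independently and uniformly. Let $g$ be a polynomial of degree at most two on $\{-1,1\}^d$ with $\E g^2=1$. Bonami's inequality gives $\E g^4\leq81$, so $\mathbb P(|g|\geq1/2)\geq c_0=1/144$ by the Paley--Zygmund inequality. Outside an event of probability $e^{-cM}$, at least $c_0M/2$ indices $j\in J$ satisfy $|g(z_j)|\geq1/2$.

Next fix $A$ with $\|A\|=1$. Call $j$ left-bad if (\ref{good}), restricted to $i\leq j$, fails. We have $\E|Az_j|^2=\|A\|_2^2$ and $\operatorname{Var}\langle Az_j,z_j\rangle\leq2d$, and Hoeffding's inequality applies to the remaining linear forms in $z_j$. So if $C$ is large, the probability that $j$ is left-bad, given $z_1,\dots,z_{j-1}$, is at most $c_0/16$. By Azuma's inequality, outside an event of probability $e^{-cM}$ at most $c_0M/8$ indices in $J$ are left-bad. Exposing the vectors in reverse order gives the same bound for the restriction to $i\geq j$.

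Thus with probability at least $1-3e^{-cM}$, some $j\in J$ satisfies both (\ref{good}) and $|g(z_j)|\geq1/2$. Take a union bound over $J$ and over $d^{-2}$-nets for $A$ (in operator norm) and $g$ (in $L_2$). The nets have at most $\exp(Cd^2\log d)$ elements, so a suitable choice of the $z_j$ exists. Passing from the nets to all $A$ and $g$ changes only the constant in (\ref{good}), and replaces $1/2$ by $1/4$, because $\max|g|\leq d(\E g^2)^{1/2}$ for polynomials of degree at most two. Finally, the $L_2$ norm of $\langle Hz,z\rangle$ is at least $|\tr H|$.
\end{proof}

\begin{proof}[Proof of theorem 2]
Set
\[
\omega=\begin{cases}d^{1/2}p^{-1/4}&\text{if }p\leq d^{2/5},\\ \min\{p,\sqrt d\}&\text{if }p>d^{2/5},\end{cases}
\qquad\rho=\min\{p,\omega\}.
\]
Then $\max\{\sqrt p,d^{2/5}\}\leq\omega\leq\sqrt d$. For $j\leq M$ let $x_j=z_j$ and $y_j=z_{M+j}$ be the vectors from lemma \ref{signs}, and let $e_1,\dots,e_d$ be the standard basis. Define
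\begin{align*}
\Pi&=\frac{c}{\lambda}\conv\Big\{\pm e_i,\ \pm\frac{y_j}{\sqrt d},\ \pm\frac{\omega x_j}{d}\Big\},\\
W&=4\Big(\big(\sqrt d\,B_2^d+\omega\conv\{\pm x_j\}\big)\cap[-\omega,\omega]^d\Big).
\end{align*}
The polytope $\Pi$ has at most $6d^3$ vertices, of length at most $c/\lambda$, so $w(\Pi)\leq1/4$ if $c$ is small. Also $W/2$ contains $2\sqrt d\,B_2^d\cap[-2\omega,2\omega]^d$, whose Gaussian measure is at least $1/2$. Take $X$ from lemma \ref{measure} and put $U=Z_d(X)$ and $V=Z_p(X)$. Then
\begin{gather}
U\subset W,\qquad h_V(\xi)\leq C\big(\sqrt p\,|\xi|+p\,h_\Pi(\xi)\big), \label{outer}\\
\|x_j\|_U\leq\frac{C\lambda}\omega,\qquad\|e_i\|_V\leq\frac{C\lambda}\rho,\qquad\|y_j\|_V\leq\frac{C\lambda\sqrt d}\rho. \label{inner}
\end{gather}
By (\ref{float}) and (\ref{ball}) it suffices to bound $d_{BM}(U,V)$ from below. Let $T$ be invertible, and write $S=T^{-1}$, $t=\|T\|_{U\to V}$ and $t'=\|S\|_{V\to U}$. Put $n=\lceil\omega^2/8\rceil$, so that $p/8\leq n\leq d/4$.

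\smallskip
\textit{The operator $T$ is close to a scalar.} Given a matrix $A$, choose $x_j$ by lemma \ref{signs} with $H=A^*T$. By (\ref{good}),
\[
h_\Pi(Ax_j)\leq C\|A\|+\frac{C\omega}{\lambda d}|\tr A| .
\]
Since $|\tr A^*T|\leq4|\langle Tx_j,Ax_j\rangle|\leq4t\|x_j\|_Uh_V(Ax_j)$, we get from (\ref{outer}) and (\ref{inner})
\[
|\tr A^*T|\leq Ct\Big(\frac pd|\tr A|+\frac{\lambda\sqrt p}\omega\|A\|_2+\frac{\lambda p}\omega\|A\|\Big).
\]
This holds for all $A$. By the Hahn--Banach theorem, $T=\mu I+T_1+T_2$ with
\begin{equation}
|\mu|\leq Ct\,\frac pd,\qquad\|T_1\|_2\leq C\lambda t\,\frac{\sqrt p}\omega \label{scalar}
\end{equation}
and $\|T_2\|_1\leq C\lambda tp/\omega$. The part of $T_2$ beyond its $n$ largest singular values has Hilbert--Schmidt norm at most $\|T_2\|_1/\sqrt n$. Moving that part into $T_1$ preserves (\ref{scalar}), so we may assume that $T_2$ has rank at most $n$.

\smallskip
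\textit{The trace and singular values of $S$.} Since $U\subset[-4\omega,4\omega]^d$, (\ref{inner}) gives
\begin{equation}
|\tr S|\leq\sum_i|\langle Se_i,e_i\rangle|\leq C\lambda t'\,\frac{d\omega}\rho. \label{trace}
\end{equation}
Let $\sigma_1\geq\dots\geq\sigma_d$ be the singular values of $S$. Given $m\leq d$, take a partial isometry $A$ of rank $m$ with $\tr A^*S=\sigma_1+\dots+\sigma_m$. Choose $y_j$ by lemma \ref{signs} with $H=A^*S$. By (\ref{good}), $h_W(Ay_j)\leq C\sqrt d(\sqrt m+\lambda\omega)$, and so
\begin{equation}
\sigma_1+\dots+\sigma_m\leq4t'\|y_j\|_Vh_W(Ay_j)\leq C\lambda t'\,\frac d\rho\,(\sqrt m+\lambda\omega). \label{kyfan}
\end{equation}
Write $S=S_1+S_2$, where $S_2$ carries the $n$ largest singular values. Dividing (\ref{kyfan}) by $m$ bounds $\sigma_m$, and summing the squares over $m>n$ gives
\begin{equation}
\|S_1\|_2\leq C\lambda^2t'\,\frac d\rho. \label{hs}
\end{equation}

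\smallskip
\textit{Conclusion.} Let $Q$ be the orthogonal projection onto $\ker T_2\cap(\operatorname{range}S_2)^\perp$. Then $I-Q$ has rank at most $2n\leq d/2$. Also $QS=QS_1$ and $TQ=\mu Q+T_1Q$. Hence
\[
\frac d2\leq\tr(QSTQ)=\mu\tr(QS)+\tr(QS_1T_1Q).
\]
By (\ref{trace}) and (\ref{kyfan}),
\[
|\tr QS|\leq|\tr S|+\sigma_1+\dots+\sigma_{2n}\leq C\lambda^2t'\,\frac{d\omega}\rho .
\]
Combining this with (\ref{scalar}) and (\ref{hs}) gives
\[
d\leq C\lambda^3\,tt'\Big(\frac{p\omega}\rho+\frac{d\sqrt p}{\rho\omega}\Big),
\qquad\text{that is,}\qquad
tt'\geq\frac c{\lambda^3}\cdot\frac\rho p\,\min\Big\{\frac d\omega,\ \omega\sqrt p\Big\}.
\]
If $p\leq d^{2/5}$ then $\rho=p$, and both terms in the minimum equal $d^{1/2}p^{1/4}$. If $p>d^{2/5}$ then $\rho=\omega$ and $\omega^2\sqrt p\geq d$, so the right side equals $c\lambda^{-3}d/p$. Since $T$ was arbitrary, the theorem follows.
\end{proof}

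\begin{thebibliography}{99}

\bibitem{Ba} K. Ball, \textit{Logarithmically concave functions and sections of convex sets in $\R^n$}, Studia Math. 88 (1988), 69--84.

\bibitem{BL} I. B\'{a}r\'{a}ny and D. G. Larman, \textit{Convex bodies, economic cap coverings, random polytopes}, Mathematika 35 (1988), 274--291.

\bibitem{BGMN} F. Barthe, O. Gu\'{e}don, S. Mendelson and A. Naor, \textit{A probabilistic approach to the geometry of the $\ell_p^n$-ball}, Ann. Probab. 33 (2005), 480--513.

\bibitem{BG} Y. Benyamini and Y. Gordon, \textit{Random factorization of operators between Banach spaces}, J. Analyse Math. 39 (1981), 45--74.

\bibitem{BK} P. Bizeul and B. Klartag, \textit{Distances between non-symmetric convex bodies: optimal bounds up to polylog factors}, arXiv:2510.20511.

\bibitem{BM} J. Bourgain and V. D. Milman, \textit{Distances between normed spaces, their subspaces and quotient spaces}, Integral Equations Operator Theory 9 (1986), 31--46.

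\bibitem{BGVV} S. Brazitikos, A. Giannopoulos, P. Valettas and B.-H. Vritsiou, \textit{Geometry of isotropic convex bodies}, Amer. Math. Soc., 2014.

\bibitem{Fr} D. Fresen, \textit{Comments on the floating body and the hyperplane conjecture}, arXiv:1102.2570.

\bibitem{Gl} E. D. Gluskin, \textit{The diameter of the Minkowski compactum is roughly equal to $n$}, Funct. Anal. Appl. 15 (1981), 57--58.

\bibitem{KL} B. Klartag and J. Lehec, \textit{Affirmative resolution of Bourgain's slicing problem using Guan's bound}, Geom. Funct. Anal. 35 (2025).

\bibitem{MT} P. Mankiewicz and N. Tomczak-Jaegermann, \textit{Quotients of finite-dimensional Banach spaces; random phenomena}, Handbook of the geometry of Banach spaces, Vol. 2, North-Holland, 2003, 1201--1246.

\bibitem{Mc} P. McMullen, \textit{Inequalities between intrinsic volumes}, Monatsh. Math. 111 (1991), 47--53.

\bibitem{Mi} E. Milman, \textit{On the mean-width of isotropic convex bodies and their associated $L_p$-centroid bodies}, Int. Math. Res. Not. (2015), 3408--3423.

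\bibitem{MP} V. D. Milman and A. Pajor, \textit{Isotropic position and inertia ellipsoids and zonoids of the unit ball of a normed $n$-dimensional space}, Lecture Notes in Math. 1376, Springer, 1989, 64--104.

\bibitem{PW} G. Paouris and E. M. Werner, \textit{Relative entropy of cone measures and $L_p$ centroid bodies}, Proc. London Math. Soc. 104 (2012), 253--286.

\bibitem{SW} C. Sch\"{u}tt and E. Werner, \textit{The convex floating body}, Math. Scand. 66 (1990), 275--290.

\bibitem{Ve} R. Vershynin, \textit{High-dimensional probability}, Cambridge Univ. Press, 2018.

\bibitem{Vi} R. A. Vitale, \textit{The Wills functional and Gaussian processes}, Ann. Probab. 24 (1996), 2172--2178.

\bibitem{RH} \textit{A quantitative reverse Harg\'{e} inequality and applications in convex geometry}, arXiv:2612.43060.

\end{thebibliography}

\end{document}
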